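# The Round Complexity of Block Coordinate Ascent for Mean-Variance Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-variance trade-off is a standard objective in risk-sensitive decision making. Legendre-Fenchel duality turns it into a maximization over two blocks, a policy and a scalar, and several algorithms alternate between them. We determine how many rounds the alternation needs and what it computes. In the worst case it needs $\Theta(1/\varepsilon)$ rounds to become $\varepsilon$-stationary and exponentially many to terminate, and computing its limit is $\mathrm{FP}^{\mathrm{NP}}$-complete. If the risk parameter alone is randomized over a window of width $\sigma$, the expected number of rounds is $O(\sigma^{-1}\log(1/\varepsilon))$ for every environment and policy class, and this is tight. Under the same randomization, $O(\sigma^{-1/2}\log(1/\varepsilon))$ policy optimizations give a *globally* $\varepsilon$-optimal policy. Finally, in terminal-reward MDPs an exact local optimum can be found in polynomial time when one variance is penalized, while the problem is PLS-complete when two are.

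## 1 Introduction

Decision makers in finance and control often give up expected return in exchange for lower variance. This trade-off is difficult to optimize in a Markov decision process (MDP), because dynamic programming does not apply to the variance [Sobel, 1982; Mannor and Tsitsiklis, 2011]. Liu et al. [2018] replaced the squared mean by its Legendre-Fenchel dual, and obtained a joint maximization over a policy and one scalar $y$. Their MVP algorithm takes a stochastic gradient step in each block. Mean-variance policy iteration (MVPI) [Zhang et al., 2021] maximizes each block fully, and the pseudo-mean methods of Xia [2016] and Ma et al. [2023] have a similar outer loop.

For fixed $y$, the policy block is an expected-utility problem. The cost of risk sensitivity in this formulation is therefore the number of times that this block must be solved. The works on full block maximization prove monotone improvement and convergence, but to our knowledge they do not determine this number. General nonconvex analysis gives $O(\varepsilon^{-2})$ rounds for $\varepsilon$-stationarity, and a grid over $y$ gives a global $\varepsilon$-optimum with $O(\varepsilon^{-1/2})$ solves. Neither bound yields an exact solution in polynomial time.

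Our contributions are as follows. **1)** The worst-case number of rounds is $\Theta(1/\varepsilon)$. An MDP with $O(n)$ states and no spurious local optimum can force $2^n$ rounds. **2)** Randomizing only the risk parameter makes the dependence on $\varepsilon$ logarithmic, both for the alternation and for global optimization. This improves both bounds above exponentially. **3)** Every landscape described by a Boolean circuit occurs, after rescaling, as the dual function of a small MDP. Consequently, the limit of the alternation is $\mathrm{FP}^{\mathrm{NP}}$-complete to compute. **4)** Finding *some* local optimum is polynomial with one variance and PLS-complete with two.

Section 2 reviews the setting and earlier work. Section 3 describes the algorithms, and Section 4 states the results. Complete proofs are in the appendices.

## 2 Backgrounds

We first fix the model, and then discuss the optimization results closest to ours.

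### 2.1 Mean-Variance Reinforcement Learning

An episode under a policy $\pi$ produces a return $R\in[-1,1]^k$. The usual problem has $k=1$. A larger $k$ describes several return streams, each with its own variance penalty. We treat $k$ as a constant, and $O(\cdot)$ may depend on it. Write $J(\pi)=\mathbb E_\pi[R]$ and $M(\pi)=\mathbb E_\pi\|R\|^2$. For a parameter $c\in\mathbb R^k$, the objective is

$$F(\pi)=\|J(\pi)+c\|^2-M(\pi)=\|c\|^2+2\langle c,J(\pi)\rangle-\sum_i\mathrm{Var}_\pi(R_i).$$

For $k=1$ and $c=1/(2\lambda)$, maximizing $F$ is the same as maximizing $\mathbb E[R]-\lambda\mathrm{Var}(R)$. Unless stated otherwise, the environment and the policy class are arbitrary, provided that the set of attainable pairs $(J,M)$ is compact.

Statements about running time concern *terminal-reward MDPs*. Such an MDP is finite, has rational data, terminates almost surely under every policy, and pays the return on its last step. All policies are allowed. A finite-horizon MDP with small integer rewards takes this form once the accumulated reward is added to the state.

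In a terminal-reward MDP, $(J,M)$ is linear in the occupancy measure. It ranges over a polytope whose vertices are attained by deterministic stationary policies. By Cramer's rule, the means of these policies have denominators at most $2^L$, where $L$ is polynomial in the input size.

### 2.2 Coordinate Ascent and Low-Rank Optimization

Embedding a mean-variance problem in a family of quadratic-utility problems goes back at least to Li and Ng [2000]. The resulting alternation is an instance of the difference-of-convex algorithm, whose $O(\varepsilon^{-2})$ bound is tight in general [Abbaszadehpeivasti et al., 2024]. Quadratic programming with one negative eigenvalue is NP-hard [Pardalos and Vavasis, 1991], and gridding $k$ nonconvex directions takes $O(\varepsilon^{-k/2})$ convex solves [Vavasis, 1992].

Kelner and Nikolova [2007] obtained smoothed polynomial bounds for low-rank concave minimization by perturbing the whole low-rank subspace. Here this would mean perturbing the linear maps $J$ and $M$, whereas we perturb only $c$. That generic linear tilts remove degeneracy is known from Sard-type theorems [Yomdin, 1983; Drusvyatskiy et al., 2016]. We turn this principle into iteration counts with the change of variables of Minty [1962].

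Our lower bounds use the folding of a parabola, familiar from Ben-Tal and Nemirovski [2001] and Yarotsky [2017]. Hrubeš and Yehudayoff [2021] showed that small monotone circuits can describe polygons with exponentially many vertices. The simulation of logic by chance and decision states is due to Papadimitriou and Tsitsiklis [1987]. Hardness of predicting an algorithm's path is known for the simplex method [Disser and Skutella, 2015; Fearnley and Savani, 2015]. Hollender and Zampetakis [2023] proved PLS-completeness of finding stationary points of general smooth functions of two variables. Our functions must instead be dual functions of MDPs.

## 3 Algorithm Design

This section introduces the dual function and two algorithms that maximize it.

### 3.1 Problem Formulation

The two-block objective of Liu et al. [2018] is

$$\hat f(\pi,y)=2\langle y,J(\pi)+c\rangle-\|y\|^2-M(\pi)=F(\pi)-\|y-J(\pi)-c\|^2. \tag{1}$$

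Maximizing over the policy gives the *dual function*

$$\phi(y)=h(y)+2\langle c,y\rangle-\|y\|^2,\qquad h(y)=\max_\pi\big[2\langle y,J(\pi)\rangle-M(\pi)\big].$$

The function $h$ is convex and does not depend on $c$, and $\max\phi=\max F$. A policy attaining $h(y)$ is a *maximizer at $y$*. One *solve* returns a maximizer together with its $J$ and $M$. In a terminal-reward MDP, a solve is a linear program, and we take its output to be deterministic and stationary.

We call $\pi$ *locally optimal* if, for every $\pi'$, playing $\pi'$ in place of $\pi$ with a sufficiently small probability does not increase $F$.

**Lemma 1.** *Consider a terminal-reward MDP.*

*(a) A policy $\pi$ is locally optimal if and only if it is a maximizer at $y=J(\pi)+c$ and all maximizers at $y$ have the same mean. In that case $h$ is affine near $y$.*

*(b) If $y$ is a local maximum of $\phi$, then every maximizer at $y$ has mean $y-c$ and is locally optimal.*

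### 3.2 Block Coordinate Ascent

> **Algorithm 1: Block Coordinate Ascent (BCA)**
>
> **Input:** $y_1\in c+[-1,1]^k$.
>
> **For** $t=1,2,\dots$: let $\pi_t$ be a maximizer at $y_t$ and set $y_{t+1}=J(\pi_t)+c$. Stop if $y_{t+1}=y_t$.

The *residual* is $\Delta_t=J(\pi_t)+c-y_t$. At $(\pi_t,y_t)$ the policy block is optimal and $\nabla_y\hat f=2\Delta_t$, so the residual measures stationarity. Let $N_\varepsilon$ be the number of rounds that precede the first round with $\|\Delta_t\|\le\varepsilon$.

### 3.3 Dual Refinement

The second algorithm searches over $y$ directly. Option I is classical bracketing [Kiefer, 1953], and Option II is a form of branch and bound.

> **Algorithm 2: Dual Refinement**
>
> **Input:** $y_1$ and a number of stages $K$. Set $Y=\{y_1\}$ and $\delta=4$.
>
> **Repeat** $K$ times: halve $\delta$, evaluate $\phi$ on $Y+\{-\delta,0,\delta\}^k$, and update $Y$.
> - **Option I:** keep one best point.
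> - **Option II:** keep every point whose value is within $k\delta^2/4$ of the best.
>
> **Rounding** (terminal-reward MDPs, $K=2L+3$): for each $y\in Y$, round each coordinate of $y-c$ to the nearest rational with denominator at most $2^L$.
>
> **Output** a maximizer at the best point of $Y$.

The rounding takes polynomial time by continued fractions.

## 4 Complexity Analysis

We treat a fixed risk parameter in Section 4.1 and a random one in Section 4.2. Section 4.3 asks what the alternation computes. Below, a *simple MDP* is an acyclic terminal-reward MDP with at most two actions per state and returns in $\{0,\pm e_1,\dots,\pm e_k\}$. For $k=1$, its returns are $-1$, $0$ and $1$.

### 4.1 Worst-Case Analysis of Algorithm 1

**Theorem 1 (Worst Case).** *Let $k=1$.*

*(a) Every run of BCA has $N_\varepsilon\le2/\varepsilon$.*

*(b) For $\lambda=1$ and each $n\ge1$, there are a simple MDP with $O(n)$ states and $O(n)$-bit probabilities, and a start $y_1$, such that $N_\varepsilon=2^n$ for all $\varepsilon<2^{-n-3}$. This holds under any tie-breaking. The policies $\pi_t$ with $t<2^n$ are at least $1/256$ suboptimal, although the only $y$ at which BCA can stop is the global maximum $y^*$.*

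*(c) In this MDP, consider any continuous path of pairs $(\pi,y)$, with $\pi$ stationary, that takes $y$ from $y_1$ to $y^*$ and keeps $\hat f\ge\phi(y_1)-2^{-n}$. Along it, one action probability swings $\Omega(2^{n/2})$ times between $[0,\frac14]$ and $[\frac34,1]$.*

The worst case is thus $\Theta(1/\varepsilon)$, and it is attained with $O(\log(1/\varepsilon))$ states. Part (c) covers the gradient flow underlying MVP, with any ratio of the two stepsizes, when it starts sufficiently near $(\pi_1,y_1)$. Remark 1 in Appendix B transfers the lower bound to MVPI.

### 4.2 Analysis with a Random Risk Parameter

The risk parameter is rarely known precisely. We model this by the following assumption, which leaves the environment adversarial.

**Assumption 1 (Random Risk Parameter).** *After the environment and the policy class are fixed, $c$ is drawn uniformly from a cube of side $\sigma\le1$.*

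**Theorem 2 (Smoothed Round Complexity).** *Let Assumption 1 hold and let $0<\varepsilon\le1/2$.*

*(a) BCA satisfies $\mathbb E[N_\varepsilon]=O(\sigma^{-k}\log(1/\varepsilon))$. This remains true if the start and all choices are made adversarially after seeing $c$, and each block is maximized only to within $\varepsilon^2/4$.*

*(b) On a terminal-reward MDP, BCA stops after $O(\sigma^{-k}L)$ rounds in expectation, almost surely at a locally optimal policy.*

*(c) For $k=1$ and $\varepsilon\le\sigma\le1/64$, there are a simple MDP and a start such that $N_\varepsilon\ge\ln(\sigma/2\varepsilon)/(64\sigma)$ for every $c\in[\frac12,\frac12+\sigma]$.*

Hence (a) is tight for $k=1$ and $\varepsilon\le\sigma^2$.

*Proof Sketch.* **(I)** The residual is essentially a Lipschitz function of $w=y+J$, although it can be discontinuous in $y$. **(II)** A $w$-cube of side $\delta$ therefore contains a residual of order $\delta$ with probability $O((\delta/\sigma)^k)$. **(III)** The ascent property allows only $O(1)$ such rounds per cube, so each dyadic scale costs $O(\sigma^{-k})$ rounds. ∎

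A related count gives a smaller bound for global optimization.

**Theorem 3 (Global Optimization).** *Let Assumption 1 hold, and start Algorithm 2 with Option II at the center of the cube. It finds a policy with $F\ge\max F-\varepsilon$ using $O(\sigma^{-k/2}\log(1/\varepsilon))$ solves in expectation. On a terminal-reward MDP, it finds an exact global optimum using $O(\sigma^{-k/2}L)$ solves in expectation.*

The proofs of the exact statements only bound probabilities of balls of radius at least $\sigma2^{-O(L)}$. They therefore also apply when $c$ is drawn from a grid using $O(L)$ random bits. The expected running times are then polynomial in the input size and $1/\sigma$.

### 4.3 Complexity of Limits and Local Optima

For a fixed risk parameter, the dual function can have essentially any shape. Let $\mathsf B$ be the centered quadratic B-spline. It equals $\frac34-x^2$ for $|x|\le\frac12$, equals $\frac12(\frac32-|x|)^2$ for $\frac12\le|x|\le\frac32$, and vanishes elsewhere. Its integer translates sum to one. For $g:\{-1,\dots,2^n+1\}\to\mathbb Z$, put

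$$\tilde g(x)=\sum_vg(v)\mathsf B(x-v),\qquad x\in[0,2^n].$$

The derivative $\tilde g'$ linearly interpolates the values $g(v+1)-g(v)$ at the points $v+\frac12$.

**Theorem 4 (Universality).** *Let $k=1$, $\lambda=1$, $n\ge2$ and $\rho=2^{-n-5}$. From a Boolean circuit for $g$, one can compute in polynomial time rationals $\eta>0$ and $C_0$ with the following property. For every $N$, one can construct, in time polynomial in $N$ and the circuit size, a simple MDP with*

$$\big|\phi(\tfrac12+\rho x)-C_0-\eta\,\tilde g(x)\big|\le2^{-N}\qquad\text{for all }x\in[0,2^n].$$

It matters that $\eta$ does not depend on $N$. In a finite MDP, $\phi$ consists of small parabolic arcs, each of which could trap BCA. The theorem makes these arcs negligible compared with the prescribed landscape.

**Theorem 5 (Limit of BCA).** *Let $k=1$, and fix a polynomial-time rule that selects a maximizer as a function of $y$. Computing the point at which BCA stops on a terminal-reward MDP is $\mathrm{FP}^{\mathrm{NP}}$-complete. Hardness holds for simple MDPs with $\lambda=1$.*

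**Theorem 6 (One Variance versus Two).** *Consider terminal-reward MDPs.*

*(a) For $k=1$, any $c$ and any policy $\pi_0$, Algorithm 2 with Option I and $y_1=J(\pi_0)+c$ uses $O(L)$ solves and returns a locally optimal $\pi$ with $F(\pi)\ge F(\pi_0)$.*

*(b) For $k=2$, finding a locally optimal policy is PLS-complete, even for simple MDPs with $c=(\frac12,\frac12)$.*

In terms of occupancy measures, part (b) shows that locally minimizing a concave quadratic over a polytope is PLS-hard already when the Hessian has rank two.

## 5 Conclusion

Block coordinate ascent for mean-variance optimization can be exponentially slow, and it can implicitly solve NP-hard problems. Both effects require a finely tuned risk parameter. For a random one, local and global optimization take logarithmically many solves in expectation.

Our bounds count solves, so they do not improve the episode complexity of MVP. A solve may also be expensive for restricted policy classes. The sharp dependence on $\sigma$ for $k\ge2$ remains open, as does the question of whether a random risk parameter also speeds up single-episode updates.

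# Appendix

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

Let $y=J(\pi)+c$. By (1), the mixture that plays $\pi'$ with probability $t$ has objective

$$F(\pi)+t\big[\hat f(\pi',y)-\hat f(\pi,y)\big]+t^2\|J(\pi')-J(\pi)\|^2.$$

This gives the equivalence in (a). Under these conditions, only one of the finitely many affine pieces of $h$ is active at $y$, so $h$ is affine nearby.

In (b), let $\pi$ be any maximizer at $y$. The function $\hat f(\pi,\cdot)$ lies below $\phi$ and touches it at $y$, so it has a local maximum there. By (1), $J(\pi)+c=y$, and (a) applies. ∎

### A.2 Proof of Theorem 1(a)

Suppose that $\pi$ and $\pi'$ attain $h(y)$ and $h(y')$ to within $\xi$. Adding the two optimality inequalities gives

$$\langle y-y',J(\pi)-J(\pi')\rangle\ge-\xi. \tag{2}$$

Take $k=1$ and $\xi=0$. Then $y_{t+1}>y_t$ implies $y_{t+2}\ge y_{t+1}$, and symmetrically. The iterates thus move monotonically within an interval of length 2 until they stop. ∎

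### A.3 Proof of Theorem 2(a) and (b)

With the permitted errors, (1) gives $y_t\in c+[-2,2]^k$ and, for $t\le N_\varepsilon$,

$$\phi(y_{t+1})\ge F(\pi_t)-\tfrac{\varepsilon^2}4\ge\phi(y_t)+\|\Delta_t\|^2-\tfrac{\varepsilon^2}2\ge\phi(y_t)+\tfrac12\|\Delta_t\|^2. \tag{3}$$

Each of these rounds has a *scale* $\delta=2^i\varepsilon$, $i\ge0$, defined by $\delta<\|\Delta_t\|\le2\delta$. Since $\|\Delta_t\|\le3\sqrt k$, there are $O(\log(1/\varepsilon))$ scales. Fix one of them.

**(I)** Let $\Gamma$ be the set of pairs $(y,J(\pi))$ in which $\pi$ attains $h(y)$ to within $\varepsilon^2/4$. This set does not depend on $c$. For a pair in $\Gamma$, put $w=y+J$ and $e=J-y$. By (2), any two pairs satisfy

$$\|e-e'\|^2\le\|w-w'\|^2+\varepsilon^2.$$

Partition $w$-space into cubes of side $\delta$, and let $r=\sqrt{k+1}$. Two pairs in the same cube have $\|e-e'\|\le r\delta$. Since $y=(w-e)/2$, they also have $\|y-y'\|\le r\delta$.

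**(II)** In every cube $Q$ that contains a pair of $\Gamma$, fix one such pair, with value $e_Q$. We have $\Delta_t=e_t+c$. A round of scale $\delta$ can therefore lie in $Q$ only if $\|e_Q+c\|\le(r+2)\delta$, which has probability $O((\delta/\sigma)^k)$. For all $c$ and all runs, $w_t$ lies in a fixed cube of side 7, which meets $O(\delta^{-k})$ cubes $Q$. In expectation, $O(\sigma^{-k})$ of them satisfy the condition.

**(III)** Let $t<t'$ be rounds of scale $\delta$ in the same cube. By (1),

$$\phi(y_t)\ge F(\pi_{t'})-\|y_t-y_{t'}-\Delta_{t'}\|^2\ge\phi(y_{t'})-\tfrac{\delta^2}4-(r+2)^2\delta^2.$$

By (3), $\phi$ increases in every round, and by at least $\delta^2/2$ in each round of scale $\delta$. A cube therefore contains $O(1)$ rounds of scale $\delta$. Summing over cubes and scales proves (a).

For (b), note that $\Delta_t=J(\pi_t)-J(\pi_{t-1})$ for $t\ge2$. This vector is zero or has norm at least $2^{-2L}$. Apply (a) to the run from $y_2$ with $\varepsilon=2^{-2L-1}$. Almost surely, $h$ is differentiable at $J(\pi)+c$ for each of the finitely many deterministic stationary policies $\pi$. All maximizers at the final point then have the same mean, and Lemma 1 applies. ∎

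### A.4 Proof of Theorem 3

Let $\pi^*$ be optimal and let $y^*=J(\pi^*)+c$. By (1), $\phi(y)\ge\max\phi-\|y-y^*\|^2$.

We claim that $Y$ always contains a point within $\ell_\infty$-distance $\delta/2$ of $y^*$. This holds initially, as $\|y_1-y^*\|_\infty\le3/2$. After $\delta$ is halved, one of the evaluated points is again within $\delta/2$. Its value is at least $\max\phi-k\delta^2/4$, so it is kept.

Consequently, $O(\log(1/\varepsilon))$ stages give accuracy $\varepsilon$. Distinct rationals with denominators at most $2^L$ differ by at least $2^{-2L}$. In a terminal-reward MDP we may take $\pi^*$ deterministic and stationary, and rounding at $\delta=2^{-2L-1}$ then recovers $y^*$.

It remains to show that $\mathbb E|Y|=O(\sigma^{-k/2})$ at every stage. All kept points belong to

$$Z=(y_1+\delta\mathbb Z^k)\cap(y_1+[-4,4]^k).$$

If $\delta>\sqrt\sigma$, then $|Z|=O(\sigma^{-k/2})$, so assume $\delta\le\sqrt\sigma$. Write $\phi_c$ to display the dependence on $c$. Call $(y,c)$ *good* if $y\in Z$ and $\phi_c(y)\ge\max\phi_c-k\delta^2/2$. Every kept point forms a good pair with $c$.

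Adding the inequalities of two good pairs gives $2\langle c-c',y-y'\rangle\ge-k\delta^2$. With $w=\sigma y+c$, it follows that

$$\sigma^2\|y-y'\|^2+\|c-c'\|^2\le\|w-w'\|^2+k\sigma\delta^2.$$

The vector $w$ ranges over a cube of side $9\sigma$. Cover it by $O((\sqrt\sigma/\delta)^k)$ cubes of side $\delta\sqrt\sigma$. Within one of these cubes, the right-hand side is at most $2k\sigma\delta^2$. The good pairs in that cube thus involve $O(\sigma^{-k/2})$ points of $Z$, and a set of parameters $c$ of probability $O((\delta/\sqrt\sigma)^k)$. Multiplying the three estimates proves the bound. ∎

### A.5 Proof of Theorem 6(a)

Option I maintains the invariant $\phi(y)\ge\phi(y\pm\delta)$. Initially this follows from (1), because every policy satisfies $|y_1-J-c|\le2\le|y_1\pm4-J-c|$. Moving to the best of $y$ and $y\pm\delta/2$ preserves the invariant at spacing $\delta/2$ and does not decrease $\phi$.

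The maximum of $\phi$ on the final interval $[y-\delta,y+\delta]$ is therefore attained at an interior point $y^\circ$, and $\phi(y^\circ)\ge\phi(y_1)\ge F(\pi_0)$. By Lemma 1(b), $y^\circ-c$ is the mean of a deterministic stationary policy. Since $|y-y^\circ|<2^{-2L-1}$, rounding recovers $y^\circ$. Every maximizer there is locally optimal and has objective $\phi(y^\circ)$. ∎

## B Proofs of the Round Lower Bounds

From now on $k\le2$ and $z=y-\frac12\mathbf 1$. When $c=\frac12\mathbf 1$, a round of BCA replaces $z$ by $J(\pi)$, and $\phi=h-\|z\|^2+k/4$.

### B.1 Convex Circuits

A *convex circuit* is an acyclic circuit with rational data whose nodes compute functions of $z$. Each node has a *mass*.

- An input $\langle a,z\rangle+a_0$ has mass $\|a\|_1+|a_0|$.
- A sum $\sum_iw_iA_i$ with $w_i\ge0$ has mass $\sum_iw_im_i$, where $m_i$ is the mass of $A_i$.
- A maximum $\max(A_1,A_2)$ has mass $\max(m_1,m_2)$.

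**Lemma 2.** *A convex circuit whose output $W$ has mass at most $1/2$ can be converted in polynomial time into a simple MDP with $O(1)$ states per node and $h=W-\frac12$. Every maximizer at $y$ satisfies $2J\in\partial W(z)$.*

*Proof.* A lottery on $\{0,\pm e_i\}$ can have any moments with $\|J\|_1\le M\le1$. If $\|a\|_1+|a_0|\le\frac12$, then $J=a/2$ and $M=\frac12-a_0+\frac12\sum_ia_i$ are feasible. They give $2\langle y,J\rangle-M=\langle a,z\rangle+a_0-\frac12$. In particular, there is a *neutral* state of value $-\frac12$.

For each node $A$ of mass $m>0$, we build a state of optimal value $A/(2m)-\frac12$.

- For an input, use a lottery as above.
- For a sum, move to the state of $A_i$ with probability $w_im_i/m$.
- For a maximum, let action $i$ move to the state of $A_i$ with probability $m_i/m$, and to the neutral state otherwise.

Start at the output state with probability twice its mass, and at the neutral state otherwise. The last claim holds because a maximizer defines an affine minorant of $h$ that touches it at $y$. ∎

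For $b>0$, let $b_j=2^{-j}b$ and $\Lambda_n=\{\pm b_1\pm\dots\pm b_n\}$, with $\Lambda_0=\{0\}$. For $n\ge1$, the set $\Lambda_n$ consists of the $2^n$ odd multiples of $b_n$ in $[-b,b]$.

**Lemma 3 (Folding).** *Given functions $p_0$ and $q_0$, define*

$$p_{j+1}=|p_j|-b_{j+1},\qquad q_j=q_0+p_0^2-p_j^2,\qquad A_j^\pm=q_j\pm2b_jp_j.$$

*If $A_0^\pm$ are nodes of mass at most $m$, then $O(n)$ further gates compute $A_j^\pm$ and $q_j$ for all $j\le n$, with mass at most $m+b^2$. Moreover, $|p_n|=\mathrm{dist}(p_0,\Lambda_n)$, and hence*

$$q_n=q_0+\max_{u\in\Lambda_n}(2up_0-u^2).$$

*Proof.* We have $q_j=\frac12(A_j^++A_j^-)$ and $q_{j+1}=q_j+2b_{j+1}|p_j|-b_{j+1}^2$. Therefore

$$A_{j+1}^+=\max(A_j^+,A_j^-)-3b_{j+1}^2,\qquad A_{j+1}^-=\tfrac12(A_j^++A_j^-)+b_{j+1}^2. \tag{4}$$

The constants add mass at most $\sum_{j\ge1}3b_j^2=b^2$. The distance formula follows by induction from $\mathrm{dist}(p,\Lambda_n)=\mathrm{dist}(|p|-b_1,\{\pm b_2\pm\dots\pm b_n\})$. ∎

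Unless stated otherwise, we take $b=1/16$ and write $Q_n(w)=\max_{u\in\Lambda_n}(2uw-u^2)$.

### B.2 Proof of Theorem 1(b) and (c)

Let $w=z+2b_n$, fold with $p_0=w$ and $q_0=0$, and set

$$W(z)=\max\{Q_n(w),\ \ell(w)\},\qquad\ell(w)=Q_n(b)+\tfrac14(w-b).$$

The mass is at most $17/64$, so Lemma 2 applies. The slopes of $Q_n$ are less than $1/8$, so $\ell$ is the larger term exactly when $w>b$.

Start at $z_1=\min\Lambda_n$. If $z\in\Lambda_n$ is not the largest point, then $w\in\Lambda_n$ and $W'(z)=2w$. The next iterate is therefore $z+2b_n$, and the residual is $2b_n=2^{-n-3}$. In round $2^n$ the iterate is $b-b_n$, where $W'=1/4$. It jumps to $1/8$ and then stops.

The jump has length greater than $1/16$. By (1) and the ascent property, $F(\pi_t)\le\phi(y_{2^n})\le\max F-1/256$ for $t<2^n$.

For $w\le b$, every maximizer has $J\ge w-b_n>z$. For $w>b$, it has $J=1/8$. The only possible stopping point is thus $z=1/8$. By Lemma 1(b), the global maximum is a stopping point, so it is this one. This proves (b).

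For (c), let $n\ge15$ and $j=\lfloor(n-11)/2\rfloor$. The path passes in order through the $2^{j-1}$ multiples $w$ of $2b_j$ in $(-b,0]$. At these points $p_j=\pm b_j$, with alternating signs. At the state of the gate $\max(A_j^+,A_j^-)$, call the action that selects the smaller input *wrong*.

Forcing the wrong action replaces $|p_j|$ by $-b_j$ in the derivation of (4). Then $p_{j+1}=-b_j-b_{j+1}$, and the later folds leave $|p_n|\ge b_j$. Also $\ell(w)\le b^2-b/4=-3b^2$. The output is therefore at most $w^2-b_j^2$ with the wrong action forced, and at most $w^2$ in any case.

The state is visited at most once, so a policy's value is affine in its probability $P$ of the wrong action. Hence

$$\hat f\le w^2-z^2-\tfrac14-Pb_j^2.$$

At these points and at the start, $|w^2-z^2|\le4bb_n$. Moreover, $\phi(y_1)=w_1^2-z_1^2-\frac14$. The condition on the path gives $Pb_j^2\le8bb_n+2^{-n}\le2^{1-n}$, so $P\le2^{9+2j-n}\le\frac14$. Since the wrong action alternates, (c) follows. ∎

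**Remark 1.** MVPI uses the moments of the per-step reward under the normalized discounted occupancy measure. Pad all paths to a common length $T=O(n)$, and let the payoff states repeat their reward forever. These moments become $\gamma^T(J,M)$. For $\gamma=1-1/(3T)$ we have $\gamma^{-T}\le3/2$, so Lemma 2 applies to $\gamma^{-T}W$. MVPI then performs the same $2^n$ rounds.

### B.3 Proof of Theorem 2(c)

Let $\kappa=32\sigma\le\frac12$, choose $n$ with $2b_n\le\varepsilon$, and take $W=(1-\kappa)Q_n(z)$. Write $c=\frac12+a$ and start at $z_1=-b/2$. While $|z_t|\le b$,

$$|z_{t+1}-(1-\kappa)z_t-a|\le b_n.$$

The same recursion without error increases from $-b/2$ toward $a/\kappa\le b/2$, with steps at least $\sigma(1-\kappa)^{t-1}$. By induction, $z_t$ stays within $b_n/\kappa\le b/2$ of it, and so remains in $[-b,b]$. Therefore

$$\Delta_t\ge\sigma(1-\kappa)^{t-1}-2b_n\ge\sigma e^{-64\sigma(t-1)}-\varepsilon.$$

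This exceeds $\varepsilon$ whenever $t-1<\ln(\sigma/2\varepsilon)/(64\sigma)$. ∎

## C Proofs of Universality and Completeness

### C.1 Soft Gates

We first work with circuits that may also contain the *soft gate*

$$\mathrm{smax}_\beta(A,A')=\max_{|t|\le1}\Big[\tfrac{1+t}2A+\tfrac{1-t}2A'-\beta t^2\Big],\qquad\beta>0.$$

Its mass is the larger input mass plus $\beta$.

To remove a soft gate, apply Lemma 3 with $\sqrt\beta$ in place of $b$, and with $A_0^+=A$ and $A_0^-=A'$. All constants in (4) are rational. After $N$ folds, we obtain the same maximum with $t$ restricted to a $2^{-N}$-net. The mass does not increase, and the error is at most $2^{-N}(|A-A'|/2+2\beta)$.

Later gates amplify errors by a factor at most exponential in the circuit's bit size. Thus, for any $\xi>0$, we can *discretize* all soft gates with output error at most $\xi$ on $[-1,1]^k$. This takes time polynomial in the circuit size and $\log(1/\xi)$.

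For a single coordinate $z$ and a shift $0\le s\le b/2$, fold with $p_0=z-s$ and $q_0=2sz-s^2$. Then $q_j+p_j^2=z^2$, and $A_0^\pm$ have mass at most $3b+\frac54b^2$. If $|z-s|\le b$, then $|p_j|\le b_j$ for every $j$.

**Lemma 4 (Shaping).** *Let $\psi$ be convex, continuously differentiable and piecewise quadratic on $[-b_j,b_j]$, with rational data, $|\psi'|\le2b_j$ and $|\psi(0)|\le b_j^2$. On $|z-s|\le b$, the function $z^2+\psi(p_j)-p_j^2$ is computed by a circuit with soft gates and mass at most $1/4$.*

*Proof.* Write $a=b_j$, and let $[u_i-r_i,u_i+r_i]$, $i\ge1$, be the pieces of $\psi$. The function

$$G_i(p)=\max_{|t|\le1}\big[2at(p-u_i)-ar_it^2\big]$$

has constant positive second derivative on piece $i$, is affine on either side of it, and has slopes $\pm2a$ at $\pm a$. Matching second derivatives gives

$$\psi(p)=\sum_{i\ge1}w_iG_i(p)+2aw_0p+C,\qquad w_i\ge0\ \text{ for } i\ge1.$$

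The slope bounds at $\pm a$ give $|w_0|+\sum_{i\ge1}w_i\le1$. Since $0\le G_i(0)\le2a^2$, we also have $|C|\le3a^2$. Now

$$q_j+G_i(p_j)=\mathrm{smax}_{ar_i}\big(A_j^+-2au_i,\ A_j^-+2au_i\big).$$

Hence $q_j+\psi(p_j)$ is $C$ plus a convex combination of these nodes and $A_j^\pm$. Its mass is at most $3b+\frac54b^2+b^2+6a^2<1/4$. ∎

### C.2 Embedding Boolean Circuits

For $k=1$, let $\Omega=[0,b/2]$. For $k=2$, let $\Omega=[-b,b]^2$ and use only the shift $s=0$. Call $\chi$ *admissible* if a node of mass at most $1/2$, with soft gates allowed, equals $\|z\|^2+\eta\chi$ on $\Omega$ for some rational *scale* $\eta\in(0,1]$.

Lemma 4 shows that $0$ and $\psi(p_j)-p_j^2$ are admissible. For $k=2$, we add the square of the other coordinate, also obtained from Lemma 4.

Admissible functions are closed under maxima and nonnegative combinations. Indeed, mixing with the node $\|z\|^2$ reduces a scale, and at a common scale we can take a maximum or a convex combination. We keep the scales powers of two. Then $\log(1/\eta)$ grows only additively with the bit length of each operation, so polynomially many operations give a circuit of polynomial size.

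For a folded coordinate, call the points $u\in s+\Lambda_n$ *centers*, and call $[u-\frac34b_n,u+\frac34b_n]$ the *core* of $u$.

**Lemma 5 (Lookup).** *Let a Boolean circuit assign a binary rational $g(u)\ge0$ to each center. Suppose that $-\alpha$ is admissible and $0\le\alpha\le1$ on $\Omega$. One can construct in polynomial time an admissible function that equals $-g(u)\alpha$ whenever the folded coordinate lies in the core of $u$, and that vanishes wherever $\alpha$ does.*

*Proof.* For $j<n$, the set $\Lambda_j$ consists of multiples of $2b_n$. On a core, $p_j$ therefore has a constant sign $\varsigma_j$ and satisfies $|p_j|\ge b_n/4$. These signs determine the center, through $u=s+\sum_{j=1}^n\varsigma_0\cdots\varsigma_{j-1}b_j$.

Say that a function *encodes* a predicate of $u$ if it is nonpositive on $\Omega$, equals $0$ on the cores where the predicate holds, and is at most $-1$ on the other cores. The function $-16b_n^{-2}\min(\pm p_j,0)^2$ encodes $\varsigma_j=\pm1$. It is admissible by Lemma 4 with $\psi(p)=\max(\pm p,0)^2$. Sums encode conjunctions, and maxima encode disjunctions. After moving negations to the inputs, we can thus encode any predicate given by a Boolean circuit.

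Let $\chi_i$ encode the predicate that the binary digit of weight $2^i$ in $g(u)$ is zero. Then $\sum_i2^i\max(\chi_i,-\alpha)$ has the required properties. ∎

### C.3 Proof of Theorem 4

We have $\rho=b_n/2$, and $z=\rho x$ ranges over $\Omega$. Use the four shifts $s=i\rho$, $i=0,1,2,3$. The centers for shift $i$ are points $\rho v$ with $v\equiv i+2\pmod4$. Together they include every $v\in\{-1,\dots,2^n+1\}$.

For each shift, put $\alpha=\mathsf B(p_n/\rho)$. On the core of $\rho v$ it equals $\mathsf B(x-v)$, and it vanishes off the cores. The function $\psi(p)=p^2-\rho^2\mathsf B(p/\rho)$ satisfies the hypotheses of Lemma 4 with $j=n$, because $\mathsf B''\le1$ and $\mathsf B'(\pm2)=0$. So $-\alpha$ is admissible.

Let $G$ be the upper bound on $g$ given by its number of output bits. For each shift, apply Lemma 5 to $G-g(v)$, extended by zero to the remaining centers. The sum of the four results is

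$$-\sum_v\big(G-g(v)\big)\mathsf B(x-v)=\tilde g(x)-G.$$

We obtain a node equal to $z^2+\eta(\tilde g(x)-G)$ on $\Omega$. Now discretize with error $2^{-N}$ and apply Lemma 2. This proves the theorem with $C_0=-\eta G-\frac14$. ∎

### C.4 Proof of Theorem 5

The next lemma converts approximation of values into control of residuals.

**Lemma 6.** *Suppose that $\varphi(y+s)\ge\varphi(y)+2\Delta s-s^2$ for $|s|\le\sqrt\xi$. Suppose also that on this interval $|\varphi-G|\le\xi$, where $G'$ is $K$-Lipschitz. Then $|2\Delta-G'(y)|\le(3+K)\sqrt\xi$.*

*Proof.* The hypotheses give $(2\Delta-G'(y))s\le(1+K)s^2+2\xi$. Take $s=\pm\sqrt\xi$. ∎

By (1), the first hypothesis holds for $\varphi=\phi$ and the residual $\Delta$ of any maximizer at $y$.

*Hardness.* Computing the lexicographically first satisfying assignment of a formula, or reporting that none exists, is $\mathrm{FP}^{\mathrm{NP}}$-complete under metric reductions [Krentel, 1988]. Take a formula with $n-1\ge3$ variables. Call $v$ *marked* if $v-4$ is the binary code of a satisfying assignment, or if $v=2^{n-1}+4$. Let $v^*$ be the least marked integer. Set $g(v)=v-2$ for marked $v$, and $g(v)=v$ otherwise.

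Then $\tilde g'=1$ on $[0,v^*-\frac32]$, after which it falls linearly to $-1$ at $v^*-\frac12$. In particular, $\tilde g'\ge\frac12$ on $[1,v^*-\frac54]$, and $\tilde g'(v^*-\frac34)=-\frac12$.

Apply Theorem 4 and Lemma 6. Since $\eta$ does not depend on $N$, a polynomially large $N$ makes every residual positive on this interval and negative at $x=v^*-\frac34$. Start BCA at $x=1$. By (2), its iterates remain below $v^*-\frac34$, and it cannot stop at or below $v^*-\frac54$. Its stopping point therefore determines $v^*$.

*Membership.* The map $T:y_t\mapsto y_{t+1}$ is computable in polynomial time, is nondecreasing by (2), and has finite range. If $T(y_1)\ge y_1$, then BCA stops at the least fixed point of $T$ that is at least $y_1$. The other case is symmetric. Fixed points have polynomial bit length, so the existence of one in a given interval is an NP question. Binary search followed by rounding finds the stopping point. ∎

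### C.5 Proof of Theorem 6(b)

*Membership.* Given a deterministic stationary $\pi$, let $y=J(\pi)+c$. Linear programming computes $h(y)$ and the range of each coordinate of $J$ over the maximizers at $y$. By Lemma 1(a), this either certifies local optimality or produces a deterministic maximizer $\pi'$ with a larger value of $\hat f(\cdot,y)$ or a different mean. In the latter case,

$$F(\pi')=\hat f(\pi',y)+\|J(\pi')-J(\pi)\|^2>F(\pi).$$

*Construction.* The following problem is PLS-complete [Johnson et al., 1988; Daskalakis and Papadimitriou, 2011]. Given circuits $S:\{0,1\}^{n-1}\to\{0,1\}^{n-1}$ and $C:\{0,1\}^{n-1}\to\mathbb N$, find $x$ with $C(S(x))\ge C(x)$.

Label the $i$-th point of $\Lambda_n$ by $i\bmod2^{n-1}$. Each label occurs exactly once in $(-b/2,b/2)$. For a center $u$ with label $x$, write $C(u)=C(x)$, and let $v(u)\in(-b/2,b/2)$ be the center labeled $S(x)$. We build a horizontal ridge along each line $z_2=u$, with its summit at $z_1=v(u)$, together with its mirror image.

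The functions $-1$ and $-(b\pm z_1)^2$ are admissible, by Lemma 4 with $j=0$. Apply Lemma 5 three times in the coordinate $z_2$. This gives an admissible $\chi$ such that, for $z_2$ in the core of $u$ and $v=v(u)$,

$$\begin{aligned}\chi&=-\tfrac{b-2v}{2b}(b+z_1)^2-\tfrac{b+2v}{2b}(b-z_1)^2-2v^2-C(u)\\&=z_1^2-2(z_1-v)^2-b^2-C(u).\end{aligned}$$

Let $E=\|z\|^2+\eta\chi$ be its node. Put $\mu=2^{-n-2}$ and $\nu=\mu\eta$, and define

$$U(z)=(1-\mu-\nu)z_1^2+(1-\mu)Q_n(z_2)+\mu E(z),$$

where $z_1^2$ is computed as in Lemma 4. The mass of $U$ is at most $1/2$. For $z\in\Omega$ with $z_2$ in the core of $u$,

$$U(z)-\|z\|^2=-(1-\mu)(z_2-u)^2-\nu\big[2(z_1-v(u))^2+b^2+C(u)\big]. \tag{5}$$

Discretize $U$ to $\bar U$ with error $\xi=\nu^4b^2$, and apply Lemma 2 to

$$W(z)=\max\{\bar U(z_1,z_2),\ \bar U(z_2,z_1)\}.$$

The discretized nodes for $z_1^2$ and $E$ have all partial slopes in $[-2b,2b]$. This is because they are built from $\pm2bz_i$ by maxima, convex combinations, additions of constants, and sums of a function of $z_1$ and a function of $z_2$.

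*Correctness.* Let $\pi$ be locally optimal and let $z=J(\pi)$. By Lemma 1, $W$ is affine near $z$ with gradient $2z$. By symmetry, assume $W(z)=\bar U(z_1,z_2)$. A convex function that touches an affine function from below at an interior point coincides with it nearby. So $\bar U$, and hence each of its three convex summands, is affine near $z$.

In particular, $Q_n'(z_2)=2u$ for some center $u$. Comparing slopes in $\nabla\bar U(z)=2z$ gives

$$|z_1|\le(1-\nu)b,\qquad|z_2-u|\le2\mu b=b_n/2.$$

Thus (5) holds on the horizontal segment of radius $\sqrt\xi\le\nu b$ around $z$. By convexity of $\bar U$, Lemma 6 applies on this segment to $\bar U-\|\cdot\|^2$, with $\Delta=0$ and $K=4\nu\le1$. It gives $4\nu|z_1-v(u)|\le4\sqrt\xi$, that is, $|z_1-v(u)|\le\nu b\le b_n/4$. So $z_1$ lies in the core of $v(u)$, and (5) also applies to $U(z_2,z_1)$.

If $C(v(u))\le C(u)-1$, the two instances of (5) give

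$$\bar U(z_2,z_1)-\bar U(z_1,z_2)\ge\nu-8\nu b^2-\nu^2b^2-2\xi>0.$$

This contradicts $W(z)=\bar U(z_1,z_2)$. The label of $u$ therefore solves the given instance. It is recovered by testing the centers nearest to the two coordinates of $J(\pi)$. ∎
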